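# Oracle Complexity of Piecewise Smooth Minimization under Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the evaluations needed to minimize, to accuracy $\varepsilon$, a function made of $r$ smooth pieces over a known polytope of diameter $R$. Each evaluation is made at a feasible point and returns the value and one subgradient. Let $L$ be the smoothness constant of the pieces, and let $Q=LR^2/\varepsilon\ge 1$. For convex functions with $r\ge2$ pieces in the sense of Zhang and Sra, the worst case over all polytopes and dimensions has exact order $r\sqrt Q$. For convex functions that are maxima of $r\ge2$ smooth, not necessarily convex, functions, the order is $r^{3/4}\sqrt Q$ when $Q\ge r$, up to a factor $(\log r)^{3/4}$. If convexity is weakened to pseudoconvexity on the polytope, no dimension-free bound exists: for all large $d$ and $Q$, a single smooth function on a polytope in $\mathbb R^d$ can require order $d\log Q$ evaluations. The upper bounds are attained by deterministic methods, and the lower bounds hold for randomized ones.

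## 1. Introduction

This paper studies the cost of minimizing a piecewise smooth function subject to finitely many linear constraints. Sreedharan [11] gave a convergent algorithm for the maximum of $r$ smooth functions that are pseudoconvex on the feasible polyhedron, without an estimate of its speed. He related it to the methods of Lemaréchal [6] and Wolfe [12], which see the objective through one subgradient at a time. We ask how fast any method with this information can be.

The closest earlier results concern convex objectives with $r$ unknown smooth pieces and quadratic growth of modulus $\mu$. Zhang and Sra [14] obtained the bound $O(r^2(L/\mu)\log(1/\varepsilon))$, which Lin and Zhang [8] improved to $O(r\sqrt{L/\mu}\,\log(1/\varepsilon))$. By analogy with finite sums, where randomization replaces $r$ by $\sqrt r$ [13], one might expect a further improvement.

We show that for the class of [8, 14] the factor $r$ is necessary, even for randomized methods on a simplex. If the subgradient is Lipschitz on each piece, as it is for a maximum of smooth functions, our algorithm lowers the factor in the leading term to $(r\log r)^{3/4}$. The exponent $3/4$ is sharp (Theorem 7.9 and Corollary 7.10).

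Section 8 returns to the hypothesis of [11]. For Lipschitz functions that are quasiconvex on the whole space, normalized subgradient methods have dimension-free bounds [4]. We show that pseudoconvexity on the feasible set alone is much weaker. On suitable polytopes the method of centers of gravity is then optimal, even for one smooth function and a fixed small accuracy.

The outer loop of our algorithm is an accelerated level method [5, 7, 8]. The pigeonhole argument of Lemma 5.2 is from [14], and the proximal barrier of Section 4.3 descends from Nesterov [10]. The lower bounds build on the chain constructions of [9], their smoothing in [3], and their randomization in [13]. The exponent $3/4$ also occurs for convex sums of nonconvex functions, under a different oracle [1, 15]. The main new device here is a polytope that keeps the regions of many affine pieces far apart, so that a few smooth pieces can account for all of them.

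## 2. Problem

Let $X=\{x\in\mathbb R^d\mid a_i\cdot x\le b_i,\ i=1,\dots,m\}$ be nonempty, with Euclidean diameter at most $R$. The problem is

$$(P)\qquad x\in X,\qquad f(x)\ (\min).$$

Its value is $f^*$. A point $x\in X$ with $f(x)\le f^*+\varepsilon$ is an *$\varepsilon$-solution*.

A *call* at $x\in X$ returns $f(x)$ and a vector $g(x)$. The rule that selects $g$ is part of the instance. Until Section 8, $f$ is convex on $X$ and $g(x)$ is a subgradient, so that the *cut*

$$\ell_x(y)=f(x)+g(x)\cdot(y-x)$$

satisfies $\ell_x\le f$ on $X$. For $r\ge2$ and $L>0$ we consider three classes.

**The class $\mathcal S(r,L)$** is that of [8, 14]. Here $X$ is a union of $r$ sets, called pieces, and any $x,y$ in the same piece satisfy

$$f(y)-\ell_x(y)\le \tfrac L2|y-x|^2. \tag{2.1}$$

As in those papers, the pieces need not be connected.

**The class $\mathcal G(r,L)$** is defined in the same way, with (2.1) replaced by $|g(y)-g(x)|\le L|y-x|$.

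**The class $\mathcal M(r,L)$** consists of the functions, convex on $X$, of the form

$$f(x)=\max\{f_j(x)\mid 1\le j\le r\},\qquad x\in X, \tag{2.2}$$

where each $\nabla f_j$ is $L$-Lipschitz on $X$. The $f_j$ need not be convex. A call returns $f(x)$, one index $j$ with $f_j(x)=f(x)$, and $g(x)=\nabla f_j(x)$. This vector is a subgradient, since $f(y)-f(x)\ge f'(x;y-x)\ge\nabla f_j(x)\cdot(y-x)$.

A method knows $X,r,L,\varepsilon$, and learns about $f$ only through calls. For a class $\mathcal F$, let $N_{\mathcal F}$ be the least $N$ with the following property. For every $d$ and $X$, some possibly randomized method makes at most $N$ calls and returns an $\varepsilon$-solution of each instance with probability at least $2/3$. By rescaling $x$ and $f$, the number $N_{\mathcal F}$ depends only on $r$ and

$$Q=LR^2/\varepsilon .$$

We assume $Q\ge1$. Only calls are counted, not arithmetic operations.

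## 3. Notation

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. We write $\bar r=r\log(2r)$.

From $\ell_y(x)\le f(x)$ we obtain

$$f(y)-\ell_x(y)\le (g(y)-g(x))\cdot(y-x). \tag{3.1}$$

Hence $\mathcal M(r,L)\subset\mathcal G(r,L)\subset\mathcal S(r,2L)$.

We say that $f$ has *quadratic growth* with modulus $\mu>0$ if

$$f(x)-f^*\ge\tfrac\mu2\operatorname{dist}^2(x,\arg\min\nolimits_X f),\qquad x\in X. \tag{3.2}$$

For $\Delta>0$ put $R_\Delta=R$. If a modulus $\mu$ is known, one may put $R_\Delta=\sqrt{2\Delta/\mu}$ instead. In either case every $\Delta$-solution lies within distance $R_\Delta$ of a minimizer.

## 4. Algorithm

The algorithm uses a subroutine called a *probe*. Its input is a compact convex set $Y\subset X$, a threshold $\beta$ and a tolerance $\eta>0$. The probe *succeeds* if it finds $x\in Y$ with $f(x)\le\beta+2\eta$. It *fails* if it produces cuts that are not simultaneously at most $\beta$ at any point of $Y$. If $Y$ is empty, it fails at once.

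For $\mathcal S(r,L)$ we use Probe A and set $\nu=4$. For $\mathcal G(r,L)$ we use Probe B and set $\nu=\sqrt{\bar r}$.

### 4.1 Algorithm

*Step 0.* Make a call at any point of $X$. Then repeatedly make a call at a minimizer $y$ over $X$ of the maximum of the earlier cuts, until $f(y)$ exceeds that maximum at $y$ by at most $LR^2$. Set $\Delta=LR^2$.

*Step 1.* If $\Delta\le\varepsilon$, STOP and return $y$. Otherwise set

$$\bar y=y,\quad l=f(\bar y)-\frac\Delta2,\quad T=\left\lceil\sqrt{\frac{48LR_\Delta^2}{\nu\Delta}}\,\right\rceil,\quad \eta=\frac{\Delta}{12T},\quad i=1 .$$

*Step 2.* Let $Z$ be the set of points of $X$ at which all cuts obtained so far are at most $l$. Set

$$Y=\Big\{y+\frac{z-y}{T}\ \Big|\ z\in Z,\ |z-\bar y|^2\le \frac{iR_\Delta^2}{T}\Big\},\qquad \beta=f(y)-\frac{f(y)-l}{T}.$$

*Step 3.* Run the probe on $Y,\beta,\eta$. If it succeeds, replace $y$ by the point found. If it fails, increase $i$ by $1$.

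*Step 4.* If $f(y)>f(\bar y)-\Delta/4$ and $i\le T$, RETURN to Step 2. Otherwise replace $\Delta$ by $3\Delta/4$ and RETURN to Step 1.

The work between two executions of Step 1 is a *phase*.

### 4.2 Probe A

Choose any $x\in Y$ at which all cuts of this probe are at most $\beta$. If there is none, report failure. Make a call at $x$. Report success if $f(x)\le\beta+2\eta$, and otherwise repeat.

### 4.3 Probe B

Put $D=\sqrt{\nu\eta/L}$ and $\sigma=\eta/(2LD)$, and fix $x^\circ\in Y$. The cuts of this probe are kept in groups, of which there are none at first. The first cut of a group is its *leader*. Let $\varphi_a$ be the maximum of the cuts in group $a$, and define

$$V(x)=\frac{|x-x^\circ|^2}{\sigma^2}+\sum_a\psi\big(\beta+\eta-\varphi_a(x)\big).$$

Here $\psi(s)=\max\{0,\log(\nu\eta/s)\}$ for $s>0$, and $\psi(s)=\infty$ for $s\le0$. Since $\psi$ is convex and nonincreasing, $V$ is convex.

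If no point of $Y$ makes all cuts of the probe at most $\beta$, report failure. Otherwise make a call at the minimizer $x$ of $V$ on $Y$, and report success if $f(x)\le\beta+2\eta$. If this test is not met, add $\ell_x$ to a group whose leader has gradient within $LD$ of $g(x)$. If there is no such group, let $\ell_x$ start a new one. Then repeat.

Thus $V$ has one barrier term for each group, however many cuts the group contains. The pieces of $f$ are never identified.

## 5. Feasibility of the Algorithm

We now check that each step ends after a bounded number of calls.

**5.1 Lemma.** *Step 0 makes at most $r+1$ calls and yields an $LR^2$-solution.*

*Proof.* Among $r+1$ points, two lie in the same piece. The later one passes the test, by (2.1) or (3.1). The minimum over $X$ of a maximum of cuts is at most $f^*$. ∎

**5.2 Lemma.** *If $f\in\mathcal S(r,L)$ and $L(\operatorname{diam}Y)^2\le4\eta$, then Probe A makes at most $r+1$ calls.*

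*Proof.* If $x$ lies in the same piece as an earlier point $x'$ of the probe, then $f(x)\le\ell_{x'}(x)+2\eta\le\beta+2\eta$. ∎

**5.3 Lemma.** *If $f\in\mathcal G(r,L)$ and $L(\operatorname{diam}Y)^2\le\nu\eta$ with $\nu\ge1$, then Probe B makes at most $r+r\log\nu+4\nu^2+1$ calls.*

*Proof.* We have $\operatorname{diam}Y\le D$. Distinct leaders therefore come from distinct pieces, and there are at most $r$ groups. Whenever a call is made, some point of $Y$ has all $\varphi_a\le\beta$. Evaluating $V$ there gives

$$0\le\min_YV\le D^2/\sigma^2+r\log\nu=4\nu^2+r\log\nu. \tag{5.3.1}$$

Starting a group does not decrease $V$. It is thus enough to show that adding a cut to an existing group raises $\min_YV$ by at least $1$.

Suppose that $\ell_x$ joins group $a$, whose leader was generated at $x_a$. Put $s(\cdot)=\beta+\eta-\varphi_a(\cdot)$ and $s_0=s(x)>0$. Since $f(x)>\beta+2\eta$, inequality (3.1) gives

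$$s_0+\eta<f(x)-\varphi_a(x)\le f(x)-\ell_{x_a}(x)\le LD^2=\nu\eta. \tag{5.3.2}$$

In particular $\psi'(s_0)=-1/s_0$.

Let $W$ be the sum of the terms of $V$ other than that of group $a$, and take $x'\in Y$ with $W(x')<\infty$. For $0<t<1$, use the minimality of $x$, the concavity of $s$ and the strong convexity of $W$ at the point $x+t(x'-x)$. They give

$$0\le t\big(W(x')-W(x)\big)-t(1-t)\frac{|x'-x|^2}{\sigma^2}+\psi\big(s_0+t(s(x')-s_0)\big)-\psi(s_0).$$

Dividing by $t$ and letting $t\downarrow0$, we get

$$W(x')-W(x)\ge\frac{s(x')-s_0}{s_0}+\frac{|x'-x|^2}{\sigma^2}.$$

Let $s^+\le s$ and $V^+$ be the functions after the new cut is added. By convexity, $\psi(s^+(x'))\ge\psi(s_0)-(s^+(x')-s_0)/s_0$. Hence

$$V^+(x')-V(x)\ge\frac{s(x')-s^+(x')}{s_0}+\frac{|x'-x|^2}{\sigma^2}. \tag{5.3.3}$$

Both terms on the right are nonnegative. If $|x'-x|\ge\sigma$, the second is at least $1$.

Suppose that $|x'-x|<\sigma$. The function $\ell_x-\varphi_a$ is $2LD$-Lipschitz, so (5.3.2) gives

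$$s(x')-s^+(x')\ge\ell_x(x')-\varphi_a(x')\ge s_0+\eta-2LD\sigma=s_0 .$$

Now the first term in (5.3.3) is at least $1$. ∎

**5.4 Lemma.** *A failure with counter $i$ implies $|z-\bar y|^2>iR_\Delta^2/T$ for every $z$ in the updated set $Z$. Every set $Y$ in Step 2 satisfies $L(\operatorname{diam}Y)^2\le\nu\eta$.*

*Proof.* If $z$ violated the first assertion, then $x=y+(z-y)/T$ would belong to the set $Y$ just probed. Every cut $\ell$ would satisfy $\ell(x)\le(1-1/T)f(y)+l/T=\beta$, contrary to failure.

Consequently, in Step 2 all points of the convex set $Z$ satisfy $|z-\bar y|^2\ge(i-1)R_\Delta^2/T$. For two points $z,z'$ admitted in the definition of $Y$,

$$|z-z'|^2=2|z-\bar y|^2+2|z'-\bar y|^2-4\Big|\frac{z+z'}2-\bar y\Big|^2\le\frac{4R_\Delta^2}{T}.$$

Thus $L(\operatorname{diam}Y)^2/\eta\le48LR_\Delta^2/(\Delta T^2)\le\nu$. ∎

## 6. Convergence of the Algorithm

**6.1 Lemma.** *A phase that starts with a $\Delta$-solution runs at most $4T$ probes and ends with a $(3\Delta/4)$-solution.*

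*Proof.* In Step 2 we have $f(y)-l>\Delta/4$, so $\beta<f(y)-3\eta$. Each success therefore lowers $f(y)$ by more than $\eta$. There are at most $3T$ successes and $T$ failures.

If the phase ends with $f(y)\le f(\bar y)-\Delta/4$, the assertion follows. Otherwise there have been $T$ failures. By Lemma 5.4, the minimizer nearest to $\bar y$ is then not in the updated set $Z$. Some cut exceeds $l$ there, so $f^*>l$ and $f(y)-f^*<\Delta/2$. ∎

**6.2 Theorem.** *With $R_\Delta=R$, Algorithm 4.1 returns an $\varepsilon$-solution after at most*

$$Cr\sqrt Q\ \text{ calls on }\mathcal S(r,L),\qquad C\big(\bar r\log(2Q)+\bar r^{3/4}\sqrt Q\big)\ \text{ calls on }\mathcal G(r,L).$$

*If (3.2) holds with a known $\mu\le L$ and $R_\Delta=\sqrt{2\Delta/\mu}$, the respective bounds are*

$$Cr\sqrt{L/\mu}\,\log(2Q),\qquad C\big(\bar r+\bar r^{3/4}\sqrt{L/\mu}\big)\log(2Q).$$

*Proof.* Correctness follows from Lemmas 5.1 and 6.1. There are at most $C\log(2Q)$ phases. By Lemmas 5.2–5.4, Probe A costs at most $r+1$ calls and Probe B at most $C\bar r$.

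When $R_\Delta=R$, summing a geometric series over the phases gives $\sum T\le C(\log(2Q)+\sqrt{Q/\nu})$. Under (3.2), every phase has $T\le1+\sqrt{96L/(\nu\mu)}$. Now insert $\nu=4$ or $\nu=\sqrt{\bar r}$. ∎

The bound for $\mathcal S(r,L)$ under (3.2) recovers the order obtained in [8].

## 7. Optimality of the Algorithm

One family of instances will give the lower bounds for all three classes.

### 7.1 The Polytope

Fix integers $n,b\ge1$ and put

$$N=nb,\quad\delta=\frac1{2n},\quad\rho=\frac\delta{50},\quad\gamma=\frac{\rho}{4N},\quad\zeta=\frac\gamma{6N},\quad q=\frac{4N}\gamma .$$

The number $q$ is an integer. The indices $j$ with $(t-1)b<j\le tb$ form *block* $t$, for $1\le t\le n$. Put $\omega_j=1$ if $b$ divides $j$, and $\omega_j=b^{-1/2}$ otherwise.

To each nonempty word of length at most $N$ over an alphabet of $q$ letters, assign a unit vector $e(\cdot)\in\mathbb R^{d_0}$. We require the vectors of distinct words of equal length to have inner product at most $\zeta$ in absolute value. For a word $s=s_1\cdots s_N$ define

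$$\xi(s)=\big(\omega_1e(s_1),\ \omega_2e(s_1s_2),\ \dots,\ \omega_Ne(s_1\cdots s_N)\big)\in\mathbb R^{Nd_0}.$$

Let $X$ be the convex hull of these points. Since $|\xi(s)|^2\le2n$, we may take $R^2=8n$.

Orthonormal vectors $e(\cdot)$ make $X$ a simplex. Alternatively, normalized random sign vectors meet the requirement with $d_0\le C\zeta^{-2}N\log q$, by Hoeffding's inequality and a union bound. The dimension is then polynomial in $N$. Either choice may be used below.

The word $s$ will be unknown to the method. Write $x=(x^{(1)},\dots,x^{(N)})$ and $\gamma_j=2\zeta(N+1-j)$. Define the affine functions

$$w_0=1,\qquad w_j(x)=\gamma_j+(1-\gamma_j)\,\frac{e(s_1\cdots s_j)\cdot x^{(j)}}{\omega_j},\qquad u_t=w_{tb}.$$

The gradients of the $w_j$ are mutually orthogonal, with $|\nabla w_j|\le\sqrt b$ and $|\nabla u_t|\le1$. All $w_j$ equal $1$ at $x^*=\xi(s)$.

For each $x\in X$ fix a representation of $x$ as a convex combination of the points $\xi(s')$, independently of $s$. Let $\pi_j(x)$ be the total weight of the words $s'$ that begin with $s_1\cdots s_j$.

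**7.2 Lemma.** *On $X$ we have $1=w_0\ge w_1\ge\dots\ge w_N\ge0$ and*

$$w_j\le\pi_j+(1-\pi_j)\gamma/2. \tag{7.2.1}$$

*If $x\in X$ and $s_1,\dots,s_{j-1}$ are fixed and $s_j$ is uniformly random, then $w_j(x)>\gamma$ with probability at most $1/(2N)$.*

*Proof.* At $\xi(s')$ we have $w_j=1$ if $s'$ begins with $s_1\cdots s_j$, and $|w_j-\gamma_j|\le\zeta$ otherwise. Also $\gamma_j-\gamma_{j+1}=2\zeta$, $\gamma_N>\zeta$ and $\gamma_1+\zeta\le\gamma/2$. This proves the inequalities, by taking convex combinations.

The mean of $\pi_j(x)$ over $s_j$ is at most $1/q$. If $w_j(x)>\gamma$, then $\pi_j(x)>\gamma/2$, and this has probability at most $2/(q\gamma)=1/(2N)$. ∎

### 7.3 The Objective Function

Let $A_t=1-t\delta\in[\frac12,1]$, and define

$$p_t=A_t(1+u_{t-1}-2u_t),\qquad h=\max\Big\{\sum_{t=1}^n\lambda_tp_t-\frac\rho2|\lambda|^2\ \Big|\ \lambda\ge0,\ \sum_t\lambda_t\le1\Big\}.$$

The function $h$ is convex and nonnegative on the whole space. The maximizing $\lambda$ is the projection of $p/\rho$ onto the constraint set, and the linear part of $x\mapsto p(x)$ has norm at most $3$. Hence $|\nabla h|\le3$, and $\nabla h$ is Lipschitz with constant $9/\rho=900n$.

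On $X$ we have $p_t\ge(1-u_t)/2\ge0$. With $P=\max_tp_t$, it follows that on $X$

$$P-\rho/2\le h\le P,\qquad\text{and}\qquad\lambda_t>0\ \Rightarrow\ p_t\ge P-\rho. \tag{7.3.1}$$

The implication holds because moving weight from $\lambda_t$ to another coordinate cannot increase the maximand.

For $j$ in block $t$ define the affine function

$$M_j=A_t(1+u_{t-1}-3w_j)+\rho(3-j/N).$$

The objective function is

$$f=\max\{h,M_1,\dots,M_N\}.$$

It is convex, and $0\le f\le3$ on $X$. At $x^*$ we have $h=0$ and all $M_j<0$, so $f^*=0$. A call returns the name, value and gradient of the first function in the list $h,M_1,\dots,M_N$ that attains the maximum.

For $j$ in block $t$, let $h^{(j)}$ be defined like $h$, with the added constraints $\lambda_t=\dots=\lambda_n=0$. The *$j$th short list* is $h^{(j)},M_1,\dots,M_j$. It depends only on $s_1,\dots,s_j$.

**7.4 Lemma.** *If $x\in X$ and $w_j(x)\le\gamma$, then $f(x)\ge\frac12$, and the $j$th short list gives the same answer at $x$ as the full list.*

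*Proof.* Let $j$ lie in block $t$, and put $B=A_t(1+u_{t-1}(x))\ge\frac12$. At $x$ we have

$$M_j\ge B+\rho(3-j/N)-3\gamma>B+\rho .$$

For $j'>j$, Lemma 7.2 gives $M_{j'}\le B+\rho(3-j'/N)<M_j$, because $3\gamma<\rho/N$.

Likewise $p_i\le B<M_j-\rho$ for $i\ge t$. If $h(x)=f(x)$, then $P\ge M_j$, and (7.3.1) gives $\lambda_i=0$ for $i\ge t$. So $h$ and $h^{(j)}$ have the same value and gradient at $x$. If $h(x)<f(x)$, then also $h^{(j)}(x)<f(x)$, and neither function is selected. ∎

**7.5 Lemma.** *Every method that makes fewer than $N$ calls has, for some $s$, error at least $\frac12$ with probability at least $\frac12$. The same holds if $h$ is omitted from the list.*

*Proof.* Take $s$ uniformly at random. By averaging, it suffices to treat a deterministic method with exactly $N-1$ calls.

Run the method, answering its $j$th call from the $j$th short list. (Extend the method arbitrarily to histories on which it is undefined.) Let $x_1,\dots,x_{N-1}$ be the points of the calls and $x_N$ the output. Then $x_j$ depends only on $s_1,\dots,s_{j-1}$.

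By Lemma 7.2, with probability at least $\frac12$ we have $w_j(x_j)\le\gamma$ for all $j$. In that event Lemma 7.4 shows that this run is the true run and that $f(x_N)\ge\frac12$.

If $h$ is omitted, the argument is unchanged and the minimum is negative. ∎

It remains to count pieces. The *cell* $C_j=\{x\in X\mid M_j(x)\ge f(x)\}$ is compact and convex. The next lemma shows that cells from different blocks are well separated.

**7.6 Lemma.** *On $C_j$ we have $0\le M_j-h\le\frac72\rho$. Let $x\in C_j$ and $y\in C_{j'}$, where $j$ and $j'$ lie in blocks $t$ and $t'<t$. Then*

$$u_i(x)-u_i(y)\ge\tfrac16\big((t-i)\delta+u_{i-1}(x)\big),\qquad t'\le i<t. \tag{7.6.1}$$

*In particular,*

$$|x-y|\ge\delta\,(t-t')^{3/2}/11. \tag{7.6.2}$$

*Proof.* On $C_j$, inequality (7.3.1) and $u_t\le w_j$ give

$$0\le M_j-h\le M_j-p_t+\tfrac12\rho\le\tfrac72\rho-\tfrac12w_j .$$

This proves the first assertion, and shows that $w_j\le7\rho$ on $C_j$. Applying this to $C_{j'}$, we get $u_i(y)\le7\rho$ for $i\ge t'$.

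For $i<t$, the inequality $M_j\ge h\ge p_i-\rho/2$ at $x$ yields

$$A_t(1+u_{t-1})+\tfrac72\rho\ge A_i(1+u_{i-1}-2u_i).$$

Since $A_i-A_t=(t-i)\delta$ and $u_{t-1}\le u_i$, we obtain

$$3u_i(x)\ge(t-i)\delta+\tfrac12u_{i-1}(x)-\tfrac72\rho .$$

Subtract $3u_i(y)\le21\rho$ and use $\frac{49}2\rho\le\frac12\delta$. This gives (7.6.1).

The gradients of the $u_i$ are orthogonal and have norm at most $1$. Therefore

$$|x-y|^2\ge\sum_{i=t'}^{t-1}\frac{(t-i)^2\delta^2}{36}\ge\frac{\delta^2(t-t')^3}{108},$$

which gives (7.6.2). ∎

**7.7 Lemma.** *The instance belongs to $\mathcal S(b+1,900n)$.*

*Proof.* One piece consists of the points where the call returns $h$. There (2.1) follows from the smoothness of $h$. Sort the other points by the residue modulo $b$ of the index of the returned function $M_j$.

Let $x$ and $y$ belong to the same residue class, with returned indices $j$ and $j'$. If $j=j'$, the left side of (2.1) is zero. Otherwise the blocks differ, say $t'<t$. We bound $|M_j-M_{j'}|$ at both points, which proves (2.1) in both directions.

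By (7.6.1) with $i=t'$,

$$(t-t')\delta+u_{t'-1}(x)\le6|x-y|. \tag{7.7.1}$$

Let $z\in\{x,y\}$ and $u=u_{t'-1}(z)$, so that $u\le u_{t'-1}(x)+|x-y|$. By Lemma 7.2, both $A_t(u_{t-1}-3w_j)$ and $A_{t'}(u_{t'-1}-3w_{j'})$ lie in $[-2u,u]$ at $z$. Hence

$$|M_j(z)-M_{j'}(z)|\le(t-t')\delta+\rho+3u\le21|x-y| .$$

By (7.7.1) we also have $|x-y|\ge1/(12n)$. The last expression is therefore at most $252n|x-y|^2$. ∎

**7.8 Lemma.** *If $b=k^3$ for an integer $k$, the instance belongs to $\mathcal M(k^4+1,Cn)$.*

*Proof.* Put $\tau=\delta\sqrt b/25$. Fix a $C^2$ function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For each nonempty cell put

$$\chi_j(x)=\chi\big(\operatorname{dist}^2(x,C_j)/\tau^2\big),\qquad E_j=\{x\mid\operatorname{dist}(x,C_j)\le\tau\}.$$

For each residue $a$ modulo $kb=k^4$ define

$$F_a=h+\sum_{j\equiv a}\chi_j\,(M_j-h),$$

omitting empty cells.

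Distinct indices in this sum lie at least $k$ blocks apart. By (7.6.2), their cells are at distance at least $\delta\sqrt b/11>2\tau$. So the corresponding sets $E_j$ are disjoint.

At each point, $F_a$ is thus a convex combination of $h$ and at most one $M_j$, and $F_a\le f$. On $C_j$, with $j\equiv a$, the functions $F_a$ and $M_j$ have the same value and gradient. Consequently $f=\max\{h,\max_aF_a\}$ on $X$, and each call supplies the index and gradient of an active maximand.

Finally we check smoothness. The squared distance to a closed convex set has a $2$-Lipschitz gradient. Hence on the convex set $E_j$ we have $|\nabla\chi_j|\le C/\tau$, and $\nabla\chi_j$ is $C/\tau^2$-Lipschitz. On the same set, by Lemma 7.6,

$$|\nabla(M_j-h)|\le7\sqrt b,\qquad|M_j-h|\le\tfrac72\rho+7\sqrt b\,\tau\le\delta b .$$

By the product rule, the gradient of $\chi_j(M_j-h)$ is Lipschitz on $E_j$ with constant

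$$C\big(\delta b/\tau^2+\sqrt b/\tau+n\big)\le Cn .$$

This gradient vanishes on the boundary of $E_j$ and outside it. Since the sets $E_j$ in the sum are disjoint, $\nabla F_a$ is $Cn$-Lipschitz on the whole space. ∎

**7.9 Theorem.** *For all $r\ge2$ and $Q\ge1$,*

$$c\,r\sqrt Q\le N_{\mathcal S}\le C\,r\sqrt Q$$

*and*

$$c\big(r+r^{3/4}\sqrt Q\big)\le N_{\mathcal M}\le N_{\mathcal G}\le C\big(\bar r\log(2Q)+\bar r^{3/4}\sqrt Q\big).$$

*For $Q\ge r$, the last upper bound is at most $C(r\log r)^{3/4}\sqrt Q$. The lower bounds hold with $X$ a simplex, or alternatively with $d$ bounded by a polynomial in $r$ and $Q$.*

*Proof.* The upper bounds are those of Theorem 6.2. For $Q\ge r$ we have $\bar r^{1/4}\log(2Q)\le C\sqrt Q$, which gives the simplified form.

For the lower bounds, first take $n=1$ and $b=r$, and omit $h$. A maximum of $r$ affine functions belongs to all three classes for every $L$. After rescaling, Lemma 7.5 shows that each complexity is at least $r$. This settles the case of bounded $Q$.

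In general, take $b=r-1$ for $\mathcal S$. For $\mathcal M$ take $b=\lfloor(r-1)^{1/4}\rfloor^3\ge cr^{3/4}$. By Lemmas 7.7 and 7.8, the instances belong to the required class with smoothness constant $Cn$. With $R^2=8n$ and $\varepsilon=\frac13$, they are admissible whenever $Q\ge Cn^2$. For large $Q$ we can therefore choose $n\ge c\sqrt Q$. By Lemma 7.5, at least $nb$ calls are needed. ∎

**7.10 Corollary.** *Let $r\ge2$ and $\kappa\ge C$. There are families of instances with quadratic growth, $L/\mu\le\kappa$ and $\varepsilon\ge(\max_Xf-f^*)/9$ that require $cr\sqrt\kappa$ calls in $\mathcal S(r,L)$, and $cr^{3/4}\sqrt\kappa$ calls in $\mathcal M(r,L)$.*

*Proof.* For $x\in X$ put $U=\sum_t(1-u_t(x))^2$. The choice $\lambda_t=(1-u_t)/n$ shows that $f\ge h\ge U/(4n)$.

For $j$ in block $t$, inequality (7.2.1) gives $1-\pi_j\le2(1-w_j)\le2(1-u_t)$. Hence

$$|x-x^*|^2\le\sum_j4\omega_j^2(1-\pi_j)^2\le32U .$$

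So (3.2) holds with $\mu=1/(64n)$, and $L/\mu\le Cn^2$. Choose $n\ge c\sqrt\kappa$ with $L/\mu\le\kappa$, and choose $b$ as in Theorem 7.9. Recall that $\varepsilon=\frac13$ and $0\le f\le3$. ∎

**7.11.** These lower bounds are worst cases over the feasible set. They make no claim for a ball or for unconstrained problems. Nor do they cover individually convex $f_j$, or methods that may examine maximands of their own choice, as the algorithm of [11] does. We have not determined whether the factor $(\log r)^{3/4}$ is necessary.

## 8. The Pseudoconvex Case

Now let $f$ have the form (2.2), and drop the convexity of $f$. Assume instead, as in [11], that each $f_j$ is *pseudoconvex on $X$*:

$$x,y\in X,\quad\nabla f_j(x)\cdot(y-x)\ge0\quad\Longrightarrow\quad f_j(y)\ge f_j(x).$$

Calls are as for $\mathcal M(r,L)$, and $r=1$ is allowed. The lower bound uses only $r=1$. It therefore also applies to the algorithm of [11], when the evaluations made in its line searches are counted.

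### 8.1 The Polytope

The notation of Section 7 is no longer in force. Fix integers $k,p\ge1$, and put $q=2^p$ and $N=kp$. Read a word $s\in\{0,1\}^N$ as $k$ integers $\alpha_1(s),\dots,\alpha_k(s)\in[0,q-1]$, each with its most significant bit first.

By comparing volumes, a maximal $(1/q)$-separated subset of the unit ball of $\mathbb R^k$ has at least $q^k=2^N$ points. Assign distinct points $z(s)$ of such a set to the words, and put

$$\xi(s)=\big(z(s),\ |z(s)|^2,\ \tau\alpha_1,\ \tau\alpha_1^2,\ \dots,\ \tau\alpha_k,\ \tau\alpha_k^2\big)\in\mathbb R^{3k+1}.$$

Let $X$ be the convex hull of these points. We take $\tau>0$ so small that $\operatorname{diam}X\le3$.

Fix $s$, and let $x^*=\xi(s)$. Expanding $|z(s')-z(s)|^2$ defines an affine function $v$ with

$$v(\xi(s'))=|z(s')-z(s)|^2,\qquad|\nabla v|\le\sqrt5 .$$

Suppose that bit $j$ belongs to $\alpha_i$. The bits $s_1,\dots,s_j$ confine $\alpha_i(s)$ to a dyadic block of $\lambda$ consecutive integers, with midpoint $\theta$. Expanding the square defines an affine function $m_j$, depending only on $s_1,\dots,s_j$, with

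$$m_j(\xi(s'))=(\alpha_i(s')-\theta)^2-\lambda^2/4+1/8 .$$

Put $\beta=1/(16q^4)$.

**8.2 Lemma.** *Let $x\in X$. If $v(x)\le\beta$, then $m_j(x)<0$ for all $j$. Whatever $x$ and $s_1,\dots,s_{j-1}$ are, at least one value of $s_j$ gives $m_j(x)\ge\frac18$.*

*Proof.* Write $x$ as a convex combination of the points $\xi(s')$. If $v(x)\le\beta$, the points other than $x^*$ have total weight at most $q^2\beta=1/(16q^2)$. Since $m_j(x^*)\le-\frac18$ and $m_j\le q^2$ on $X$, we get $m_j(x)\le-\frac{15}{128}+\frac1{16}<0$.

The two possible midpoints $\theta$ are $\lambda$ apart. One of them is therefore at distance at least $\lambda/2$ from the weighted mean of the $\alpha_i(s')$. For that choice, Jensen's inequality gives $m_j(x)\ge\frac18$. ∎

**8.3 Lemma.** *For each $s$ there is a function $f$, pseudoconvex on $X$, with $f^*=0$, with $|\nabla f|\le4$ on $X$, and with $81q^4$-Lipschitz gradient, that has the following property. If $x\in X$ and $m_j(x)\ge\frac18$, then $f(x)\ge\beta/2$, and $f(x)$ and $\nabla f(x)$ are determined by $x$ and $s_1,\dots,s_j$.*

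*Proof.* Let $H(t)=|t|$ for $|t|\ge1$, and $H(t)=(1+t^2)/2$ otherwise. Put $S(a,b)=(a+b+H(a-b))/2$. This function is convex and nondecreasing in each variable, and its gradient is bounded and Lipschitz. It is at least $\max\{a,b\}$, with equality when $|a-b|\ge1$.

Define convex functions

$$\Phi_{N+1}=v,\qquad\Phi_j=S(K_jm_j-2,\ \Phi_{j+1}),\qquad\Phi=\Phi_1\ge v .$$

The constants $K_N,\dots,K_1>0$ are chosen in this order, independently of $s$, so that $K_j/8-3>\Phi_{j+1}$ on $X$ for every $s$.

If $x\in X$ and $v(x)\le\beta$, then $\Phi=v$ near $x$, by Lemma 8.2 and downward induction on $j$. If $x\in X$ and $m_j(x)\ge\frac18$, then $\Phi_j=K_jm_j-2$ near $x$. In that case $\Phi$ depends near $x$ only on $s_1,\dots,s_j$.

Let $\psi(t)=t-t^2/(2\beta)$ for $t\le\beta$, and $\psi(t)=\beta/2$ for $t\ge\beta$. Define

$$f=\psi(v)+\eta\,\Phi .$$

Here $\eta>0$ is independent of $s$, and so small that $\eta\nabla\Phi$ is $1$-Lipschitz and bounded by $1$. The stated bounds on $\nabla f$ follow, since $5/\beta+1\le81q^4$ and $\sqrt5+1\le4$.

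At each point of $X$, either $\Phi=v$ nearby or $\Phi\ge v>\beta$. Hence on $X$

$$f=\psi(\Phi)+\eta\,\Phi,\qquad\nabla f=(\psi'(\Phi)+\eta)\nabla\Phi .$$

Thus $\nabla f(x)\cdot(y-x)\ge0$ implies $\Phi(y)\ge\Phi(x)$, and so $f(y)\ge f(x)$. This proves pseudoconvexity. Also $f\ge0$ on $X$ and $f(x^*)=0$.

Finally, $m_j(x)\ge\frac18$ implies $v(x)>\beta$. Then $\psi(v)=\beta/2$ near $x$, which proves the last property. ∎

**8.4 Theorem.** *Consider problem (P) in $\mathbb R^d$, with each $f_j$ pseudoconvex on $X$.*

(i) *If $|\nabla f_j|\le G$ on $X$ for all $j$, and $GR\ge2\varepsilon$, then a deterministic method finds an $\varepsilon$-solution with $Cd\log(GR/\varepsilon)$ calls.*

(ii) *If $d\ge C$ and $Q\ge C$, there is a polytope of diameter at most $R$ on which every method with success probability at least $2/3$ needs $cd\log Q$ calls in the worst case. This holds already for $r=1$, with $\nabla f$ being $L$-Lipschitz and bounded by $G=LR$ on $X$.*

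*For $G=LR$ the two bounds have the same order.*

*Proof.* Part (i) is the classical method of centers of gravity; see [9]. Let $x^*$ be a minimizer, and put $X'=x^*+\frac{\varepsilon}{GR}(X-x^*)$. All points of $X'$ are $\varepsilon$-solutions.

Make a call at the center of gravity $x$ of the current region, which is initially $X$. Retain the part where $g(x)\cdot(y-x)\le0$. If $x$ is not an $\varepsilon$-solution, pseudoconvexity gives $g(x)\cdot(y-x)<0$ for all $y\in X'$. By Grünbaum's theorem [2], a half-space whose boundary passes through the center of gravity of a convex body contains at most the fraction $1-1/e$ of its volume. Comparing with the volume of $X'$ in the affine hull of $X$, we see that one of the first $Cd\log(GR/\varepsilon)$ points is an $\varepsilon$-solution. Return the best of them.

For (ii), use Lemma 8.3 with $R=3$, $\varepsilon=\beta/4$ and $s$ uniformly random. By averaging, it suffices to treat a deterministic method. Suppose that it makes $n$ calls, and regard its output as one more point.

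For each of these $n+1$ points $x$ in turn, disclose new bits of $s$ in order. Stop when the latest bit $j$ gives $m_j(x)\ge\frac18$, or when no bits remain. By Lemma 8.3 the disclosed bits determine the answer at $x$, so the undisclosed bits stay uniformly distributed. By Lemma 8.2 each new bit ends the turn with conditional probability at least $\frac12$. The expected total number of disclosed bits is therefore at most $2(n+1)$.

If the output is an $\varepsilon$-solution, then all $m_j<\frac18$ there, and all $N$ bits are disclosed. Markov's inequality gives $\frac23\le2(n+1)/N$, that is, $n\ge kp/3-1$.

The instances are admissible when $3k+1\le d$ and $Q\ge81q^4\cdot9\cdot64q^4$. The second condition holds if $Q\ge2^{16}q^8$. Take $k=\lfloor(d-1)/3\rfloor$ and $p=\lfloor(\log_2Q-16)/8\rfloor$, and rescale. ∎

## References

1. Z. Allen-Zhu, Katyusha X: Simple momentum method for stochastic sum-of-nonconvex optimization, *in* "Proc. 35th International Conference on Machine Learning," 2018.
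2. B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, *Pacific J. Math.* **10** (1960), 1257–1261.
3. C. Guzmán and A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, *J. Complexity* **31** (2015), 1–14.
4. K. C. Kiwiel, Convergence and efficiency of subgradient methods for quasiconvex minimization, *Math. Programming* **90** (2001), 1–25.
5. G. Lan, Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization, *Math. Programming* **149** (2015), 1–45.
6. C. Lemaréchal, An extension of Davidon methods to nondifferentiable problems, *Math. Programming Stud.* **3** (1975), 95–109.
7. C. Lemaréchal, A. Nemirovskii, and Yu. Nesterov, New variants of bundle methods, *Math. Programming* **69** (1995), 111–147.
8. Z. Lin and Z. Zhang, Accelerated prox-level methods for unknown piecewise-smooth optimization I: Convex optimization, arXiv:2601.14680, 2026.
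9. A. S. Nemirovsky and D. B. Yudin, "Problem Complexity and Method Efficiency in Optimization," Wiley, New York, 1983.
10. Yu. Nesterov, Complexity estimates of some cutting plane methods based on the analytic barrier, *Math. Programming* **69** (1995), 149–176.
11. V. P. Sreedharan, ε-Subgradient projection algorithm, *J. Approx. Theory* **51** (1987), 27–46.
12. P. Wolfe, A method of conjugate subgradients for minimizing nondifferentiable functions, *Math. Programming Stud.* **3** (1975), 145–173.
13. B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, *in* "Advances in Neural Information Processing Systems 29," 2016.
14. Z. Zhang and S. Sra, Linearly convergent algorithms for nonsmooth problems with unknown smooth regions, arXiv:2507.19465, 2025.
15. D. Zhou and Q. Gu, Lower bounds for smooth nonconvex finite-sum optimization, *in* "Proc. 36th International Conference on Machine Learning," 2019.
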